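# Low Order-Value Optimization and the cost of ignoring nonsmoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Low Order-Value Optimization (LOVO) problem consists of minimizing the minimum of $m$ smooth functions. Andreani, Martínez, Martínez and Yano showed that a smooth descent method, supplied with the derivatives of an active function, has weakly critical limit points. We determine the cost of working with such information. Suppose that $m,q\ge2$, that the derivatives of order $q$ are Lipschitz continuous, and that an evaluation gives the values of all the functions but the derivatives of the active ones only. For small $\epsilon$ and unrestricted dimension, the worst-case number of evaluations needed to find a weakly $\epsilon$-critical point is $\Theta(m\,\epsilon^{-(q+1)/q})$. This is $m$ times the cost of the smooth problem.

The lower bound holds for randomized algorithms. It is attained by a new deterministic method, which globally minimizes a regularized Taylor model at each iteration. The usual regularization with a fixed parameter may need order $\epsilon^{-2}$ iterations for two functions of two variables. If the gradients are also Lipschitz continuous, the complexity is $\min\{m\,\epsilon^{-(q+1)/q},\epsilon^{-2}\}$, up to constants and a factor $(\log m)^{3/(2q)}$.

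**Key words:** Order-Value Optimization, evaluation complexity, lower bounds, high-order regularization.

## 1 Introduction

Given smooth functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, which we call *pieces*, the unconstrained LOVO problem is

$$\text{Minimize } f_{min}(x)=\min\{f_1(x),\dots,f_m(x)\}. \tag{1}$$

The piece $f_i$ is *active* at $x$ if $f_i(x)=f_{min}(x)$. Minimizing the sum of the $p$ smallest of $r$ functions is a problem of this form. Andreani, Martínez, Martínez and Yano [2] studied it and applied it to robust fitting and protein alignment.

A central observation of [2] is that one may hand (1) to a smooth solver and answer each request for derivatives with those of an active piece. For the resulting Algorithm U1, every limit point is *weakly critical*: some active piece has zero gradient there. Under second-order assumptions and a Dennis–Moré condition, convergence is superlinear [2, Theorems 3.2 and 3.5]. The familiar $O(\epsilon^{-2})$ bound for first-order methods also carries over to LOVO; see [1] and, for a derivative-free method, [11]. None of these rates deteriorates with $m$.

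We ask how far this analogy with smooth optimization extends. Consider one function whose $q$-th derivative is $L$-Lipschitz and whose initial value is within $\Delta$ of its infimum. Regularized Taylor methods [4, 9] reach a gradient of norm at most $\epsilon$ in a number of evaluations of order

$$K=\Delta L^{1/q}\epsilon^{-(q+1)/q}. \tag{2}$$

Carmon, Duchi, Hinder and Sidford [5] proved that this is optimal when the dimension is unrestricted.

We show that the analogy fails for every $q\ge2$. If only active pieces are differentiated, the dimension is unrestricted and $K$ is large, the complexity of (1) is of order $mK$. A Lipschitz bound on the gradients does not restore the smooth rate. With fixed Lipschitz constants, about $\epsilon^{-(q-1)/q}$ pieces, up to a logarithmic factor, force every such algorithm to use order $\epsilon^{-2}$ evaluations. In that regime the gradient version of Algorithm U1 is optimal, even among methods that use derivatives of all orders.

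To our knowledge, the best earlier lower bound for this class is that of [5], which does not involve $m$. The $\epsilon^{-2}$ lower bound of [5] does not apply, because the higher derivatives of its hard functions blow up as $\epsilon\to0$. The closest result on the number of functions concerns averages. For an average of $m$ functions, where the algorithm chooses which one to differentiate, Wu et al. [13] obtain the complexity $\Theta(m+m^{1-1/(2q)}K)$. First-order methods for objectives with unknown smooth regions are analyzed in [14], and lower bounds for general Lipschitz functions are given in [8].

Our lower bound uses the scheme of randomly embedded chains from [5, 12], with smooth switches in the spirit of [3]. Its new ingredient is a family of quadratics that must be discovered one after another, although their gradients differ very little. We build it from the classical strategy for pebbling a tree [10]. Our algorithm uses the penalty in Ekeland's variational principle [7], with a weight that increases along cycles of iterations.

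Section 2 contains the definitions and the main theorems. The algorithm is analyzed in Section 3. The quadratics are constructed in Section 4 and linked together in Section 5. The lower bounds are proved in Section 6, and Section 7 lists open questions.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, or the induced norm of a multilinear form. $D^tf$ is the derivative of order $t$.
- $[v]_\alpha$ is the $\alpha$-th component of $v$, $e_\alpha$ is the $\alpha$-th canonical vector, and $\mathbb N=\{0,1,2,\dots\}$.
- $I_{min}(x)$ is the set of indices of the pieces that are active at $x$.
- $\psi_0:\mathbb R\to[-2,2]$ is a fixed $C^\infty$ function with bounded derivatives of all orders, such that $0<\psi_0'\le1$ and $\psi_0(u)=u$ on $[-1,1]$.

## 2 Approximate optimality conditions and complexity

Throughout the paper $q\ge2$ is an integer, $\Delta,L,\epsilon>0$, $L_1\in(0,\infty]$ and $\eta\ge0$.

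**Assumption A1.** The pieces are $q$ times differentiable, each $D^qf_i$ is $L$-Lipschitz, and $f_{min}(0)-\inf f_{min}\le\Delta$.

**Assumption A2.** Each $\nabla f_i$ is $L_1$-Lipschitz. (For $L_1=\infty$ this imposes nothing.)

We say that $x$ is *weakly $(\epsilon,\eta)$-critical* if, for some $i$,

$$\|\nabla f_i(x)\|\le\epsilon\quad\text{and}\quad f_i(x)\le f_{min}(x)+\eta. \tag{3}$$

For $\eta=0$ we say *weakly $\epsilon$-critical*. This is what the stopping test of a smooth solver certifies. We say that $x$ is *strongly $\epsilon$-critical* if $\|\nabla f_i(x)\|\le\epsilon$ for all $i\in I_{min}(x)$.

An *evaluation* at $x$ returns $f_1(x),\dots,f_m(x)$ and all existing derivatives at $x$ of the active pieces. An *algorithm* knows the dimension and the parameters. It chooses each evaluation point as a measurable function of a random seed and the previous replies.

The *complexity* $\mathcal N$ is the least $T$ for which some algorithm has the following property. In every dimension, and on every problem with $m$ pieces satisfying A1 and A2, one of its first $T$ evaluation points satisfies (3) with probability at least $1/2$. Since pieces may be repeated, $\mathcal N$ is nondecreasing in $m$.

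Besides (2), we use

$$G=\min\{L_1\Delta\epsilon^{-2},\ \Delta/\eta\},\qquad \Lambda=(\log_2m)^{3/(2q)}, \tag{4}$$

where $\Delta/0=\infty$. In the next two theorems, $c>0$ and $C\ge1$ are suitable constants that depend only on $q$.

**Theorem 2.1.** *Assume that $m\ge2$, $K\ge C$ and $G\ge2^{m/80}K$. Then*

$$c\,mK\le\mathcal N\le82\,mK.$$

For $\eta=0$, the condition on $G$ holds automatically if $L_1=\infty$. It also holds for fixed $m,\Delta,L,L_1$ once $\epsilon$ is small. The second theorem replaces it by $G\ge K$, at the price of a logarithm.

**Theorem 2.2.** *Assume that $m\ge2$ and $G\ge K\ge C\Lambda$. Then*

$$c\,\min\{mK/\Lambda,\ G\}\le\mathcal N\le82\,\min\{mK,\ G\}.$$

**Remarks.**

1. Fix $q,\Delta,L$, a finite $L_1$, and $\eta=0$. By Theorem 2.2 and monotonicity in $m$, we have $\mathcal N=\Theta(\epsilon^{-2})$ as $\epsilon\to0$ whenever $m\ge\epsilon^{-(q-1)/q}(\log(1/\epsilon))^{3/(2q)}$.

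2. The loss does not come only from requiring exact activity. Under the hypotheses of Theorem 2.2, a bound $\mathcal N=O(K)$ with $L_1=\infty$ and $m\to\infty$ requires $\eta$ to be at least of order $\Delta/K$.

3. For $\eta=0$, the lower bounds apply to the sum of the $p$ smallest of $r$ functions, with $m=r-p+1$. Here the Lipschitz conditions are imposed on each function, and discarded functions are not differentiated. It suffices to add $p-1$ sufficiently negative constant functions to the problems of Section 6.

## 3 Unconstrained LOVO algorithm with optimal complexity

In this section we assume only A1. Given $x_k$ and $\nu(k)\in I_{min}(x_k)$, let $T_k(s)$ be the Taylor polynomial of degree $q$ of $s\mapsto f_{\nu(k)}(x_k+s)$. Define

$$M_k(s)=T_k(s)+\frac{L}{q+1}\|s\|^{q+1},\qquad E_k(s)=M_k(s)-f_{\nu(k)}(x_k+s). \tag{5}$$

Taylor's formula gives $\|\nabla f_{\nu(k)}(x_k+s)-\nabla T_k(s)\|\le L\|s\|^q$. Therefore,

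$$E_k(s)\ge0\quad\text{and}\quad\|\nabla E_k(s)\|\le2L\|s\|^q. \tag{6}$$

The algorithm adds a multiple of $\|s\|$ to the model. Within a cycle of $2m$ iterations, each step is required to gain more per unit of length than the preceding ones. This makes it difficult to return to a piece that has already been minimized.

**Algorithm R.** Set $x_0=0$. Given $x_k$, proceed as follows.

**Step 1.** Take any $\nu(k)\in I_{min}(x_k)$. Stop if $\|\nabla f_{\nu(k)}(x_k)\|\le\epsilon$.

**Step 2.** Set

$$\lambda_k=\frac\epsilon4\Big(1+\frac{k\bmod 2m}{2m}\Big). \tag{7}$$

**Step 3.** Set $x_{k+1}=x_k+s_k$, where $s_k$ is a global minimizer of

$$M_k(s)+\lambda_k\|s\|. \tag{8}$$

The function (8) is coercive, so $s_k$ exists. Write $t_k=\|s_k\|$. Since $\|\nabla M_k(0)\|>\epsilon>\lambda_k$, we have $t_k>0$. Comparing $s_k$ with $0$ and using (6), we obtain

$$f_{min}(x_{k+1})\le f_{\nu(k)}(x_{k+1})\le f_{min}(x_k)-\lambda_kt_k. \tag{9}$$

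Lemma 3.1 describes what must happen when a piece is used twice.

**Lemma 3.1.** *Let $k<l$ be completed iterations with $\nu(k)=\nu(l)$, and let $D=t_{k+1}+\dots+t_l$. Then*

$$\sum_{j=k+1}^l(\lambda_j-\lambda_k)t_j\le2L(t_k+D)^qD. \tag{10}$$

*Proof.* Let $i=\nu(k)$. By (9),

$$f_i(x_{l+1})\le f_{min}(x_{k+1})-\sum_{j=k+1}^l\lambda_jt_j\le f_i(x_{k+1})-\sum_{j=k+1}^l\lambda_jt_j.$$

Let $u=x_{l+1}-x_k$, so that $\|u-s_k\|\le D$. Since $s_k$ minimizes (8), $M_k(u)-M_k(s_k)\ge-\lambda_kD$. By (6), $E_k(u)-E_k(s_k)\le2L(t_k+D)^qD$. Hence

$$f_i(x_{l+1})-f_i(x_{k+1})\ge-\lambda_kD-2L(t_k+D)^qD.$$

The two estimates give (10). □

A *cycle* is a set of $2m$ consecutive iterations that starts at a multiple of $2m$. We now show that the steps of a cycle cannot all be short.

**Lemma 3.2.** *If $Z$ is the sum of the lengths $t_j$ over a completed cycle, then $Z^q\ge\epsilon/(96L)$.*

*Proof.* Call an iteration $k$ of the cycle *repeated* if $\nu(l)=\nu(k)$ for some $l>k$ in the cycle. At least $m$ iterations are repeated.

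For such $k$ and $l$, let $D$ be as in Lemma 3.1, and put $Y=t_k+D$ and $\mu=16mLY^q/\epsilon$. By (7) and (10),

$$\sum_{j=k+1}^l(j-k)t_j\le\mu D.$$

Since $D>0$, it follows that $\mu\ge1$. It also follows that the indices with $j-k>2\mu$ contribute at most $D/2$ to $D$. So the interval

$$J_k=\{j\in\mathbb N\mid k\le j\le\min\{l,k+2\mu\}\}$$

satisfies $|J_k|\le3\mu$ and $\sum_{j\in J_k}t_j\ge Y/2$. Since $Y\le Z$,

$$|J_k|\le\frac{96mL}{\epsilon}Z^{q-1}\sum_{j\in J_k}t_j. \tag{11}$$

Select $J_k$ for the first repeated iteration, then for the first repeated iteration not yet covered, and so on. The selected intervals are disjoint, lie in the cycle and cover all its repeated iterations. Adding (11) over them gives $m\le96mLZ^q/\epsilon$. □

**Theorem 3.1.** *Under Assumption A1, Algorithm R stops at a weakly $\epsilon$-critical point after at most $80mK+2m$ evaluations. If $\eta>0$, it visits a weakly $(\epsilon,\eta)$-critical point within $8K+\Delta/\eta+2$ evaluations.*

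*Proof.* By (9) and Lemma 3.2, a completed cycle decreases $f_{min}$ by at least $(\epsilon/4)(\epsilon/(96L))^{1/q}$. So at most $4\cdot96^{1/q}K\le40K$ cycles are completed. This proves the first claim.

For the second claim, the optimality of $s_k$ gives $\|\nabla M_k(s_k)\|=\lambda_k\le\epsilon/2$. By (6),

$$\|\nabla f_{\nu(k)}(x_{k+1})\|\le\epsilon/2+2Lt_k^q.$$

This is at most $\epsilon$ unless $t_k>(\epsilon/(4L))^{1/q}$, which by (9) happens at most $8K$ times. Also, $f_{min}$ decreases by more than $\eta$ in at most $\Delta/\eta$ iterations. In any other iteration,

$$f_{\nu(k)}(x_{k+1})\le f_{min}(x_k)\le f_{min}(x_{k+1})+\eta,$$

so $x_{k+1}$ satisfies (3). □

If $L_1<\infty$, the gradient step $x_{k+1}=x_k-\nabla f_{\nu(k)}(x_k)/L_1$ is an instance of Algorithm U1 of [2]. It decreases $f_{min}$ by at least $\|\nabla f_{\nu(k)}(x_k)\|^2/(2L_1)$, so it needs at most $2L_1\Delta\epsilon^{-2}+1$ evaluations. Since $G\ge K\ge1$ in Theorems 2.1 and 2.2, this bound and Theorem 3.1 prove their upper bounds.

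**Remarks.**

1. If $\nu(k)$ is an active index with the largest gradient norm, both methods stop at strongly $\epsilon$-critical points. Thus, for $\eta=0$, Theorems 2.1 and 2.2 hold for strong criticality too.

2. In Algorithm R and Theorem 3.1, $m$ may be replaced by any integer bound on the number of pieces that are active somewhere in a ball of radius $(\epsilon/(96L))^{1/q}$. Indeed, a cycle that violated Lemma 3.2 would stay in such a ball.

The term $\lambda_k\|s\|$ cannot be omitted. The following example is in the tradition of the slow examples of [6].

**Proposition 3.1.** *Fix $q,L,\Delta$ and $\sigma>0$. Replace (8) by $T_k(s)+\sigma\|s\|^{q+1}/(q+1)$. For every small $\epsilon$ there is a problem with $n=m=2$, satisfying A1 and A2 with $L_1=1$, on which the resulting method performs $\Omega(\epsilon^{-2})$ iterations.*

*Proof.* Let $\xi$ be a $2$-periodic $C^\infty$ function that equals $-(-1)^k$ near each integer $k$. Put

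$$b=4\|\xi^{(q+1)}\|_\infty/L,\qquad h=(b\epsilon^2)^{1/(q+1)},\qquad\mu=\sigma(h^2+4\epsilon^2)^{(q-1)/2}.$$

As $\epsilon\to0$, we have $\epsilon/h\to0$, $\mu\to0$ and $\mu h^2/\epsilon^2\to\sigma b$. For $i=1,2$, define

$$f_i(t,y)=\frac{y^2}2-\frac\Delta4\psi_0\Big(\frac{4\mu ht}\Delta\Big)+(-1)^i\big[2\epsilon^2\xi(t/h)-(1+2\mu)\epsilon y\big].$$

We start at $(0,-\epsilon)$, which a translation moves to the origin. For small $\epsilon$, $\|D^2f_i\|\le1$, $\|D^{q+1}f_i\|\le L/2+o(1)$, and the initial gap is at most $\Delta/2+o(1)$. So A1 and A2 hold.

Let $x_k=(kh,-(-1)^k\epsilon)$ with $k\le\Delta/(4\mu h^2)$. At $x_k$ the bracket equals $-(-1)^k(1-2\mu)\epsilon^2$. Hence the only active index has the parity of $k$, and

$$T_k(s)=T_k(0)-\mu h[s]_1-2(-1)^k(1+\mu)\epsilon[s]_2+[s]_2^2/2.$$

The active gradient has norm greater than $\epsilon$. The regularized model is strictly convex, and its gradient vanishes at $s=(h,2(-1)^k\epsilon)$. Therefore the method moves from $x_k$ to $x_{k+1}$ for all these $k$. □

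## 4 Labyrinths

In this section we construct quadratics with a common Hessian and two properties. Near the minimizer of each one, the next one is smaller. Moreover, a quadratic cannot be active unless one of its two newest variables is away from zero.

Let $w_1,\dots,w_d\ge1$ be weights, and write $\|a\|_w^2=\sum_\alpha w_\alpha[a]_\alpha^2$. Consider a walk $a_0=0,a_1,\dots,a_N$ in $\mathbb N^d$ whose steps have the form $\pm e_\alpha$. Such a step *costs* $w_\alpha$. Let $c_i$ be the cost of the first $i$ steps, and define

$$b_i=\tfrac12\|a_i\|_w^2-c_i,\qquad\ell_i(y)=b_i-a_i^Ty\quad(y\in\mathbb R^d). \tag{12}$$

The quadratics are

$$\frac12\sum_\alpha\frac{[y]_\alpha^2}{w_\alpha}+\ell_i(y)=\frac12\sum_\alpha w_\alpha\Big(\frac{[y]_\alpha}{w_\alpha}-[a_i]_\alpha\Big)^2-c_i. \tag{13}$$

If $a_{i+1}=a_i\pm e_\alpha$, then

$$\ell_{i+1}(y)-\ell_i(y)=-w_\alpha\Big(\frac12\pm\Big(\frac{[y]_\alpha}{w_\alpha}-[a_i]_\alpha\Big)\Big). \tag{14}$$

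Put $R=w_d$, $A=\max_i\|a_i\|$ and $C_0=4000$. Let $\operatorname{top}(a)$ be the index of the last nonzero component of $a$, with $\operatorname{top}(0)=0$. We call the weighted walk a *labyrinth* if the following conditions hold.

- **(L1)** The last step is $+e_d$, and no other step changes coordinate $d$.
- **(L2)** $c_N\le C_0R$, and $\|a_i\|_w^2\le C_0R$ for all $i$.
- **(L3)** If $v=\operatorname{top}(a_i)\ge2$, some convex combination $(\bar a,\bar b)$ of the pairs $(a_j,b_j)$ satisfies $\bar b<b_i$ and $a_i-\bar a\in\operatorname{span}\{e_{v-1},e_v\}$.

By (L1) and (L2), $1\le A\le C_0R$. By (L3), and because $\min_j\ell_j(y)\le\bar b-\bar a^Ty$, there exists $\delta\in(0,1/4)$ such that

$$v=\operatorname{top}(a_i)\ge2,\quad|[y]_{v-1}|<\delta,\quad|[y]_v|<\delta\quad\Longrightarrow\quad\ell_i(y)>\min_j\ell_j(y). \tag{16}$$

Lemma 4.1 gives two families. In the first, $A$ is bounded but $R$ is exponential in $d$. In the second, $R=d$ and $A$ is polylogarithmic.

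**Lemma 4.1.** *For every $H\in\mathbb N$ there are labyrinths with $R=2^H$ of each of the following types:*

*(a) $d=H+1$, $N\le80H+1$ and $A\le57$;*

*(b) $d=2^H$, $N\le120d+1$ and $A\le57\max\{1,H\}^{3/2}$.*

*For $H=0$, both have $N=1$.*

*Proof.* For $H=0$ take $d=N=w_1=1$. Now let $H\ge1$.

*Construction.* Consider the complete rooted tree with levels $0,\dots,H-1$ and leaves on level $0$. Each inner node has $\beta$ children, where $\beta=1$ in case (a) and $\beta=2$ in case (b). Number the nodes $1,\dots,d-1$ in postorder and identify them with coordinates. A node on level $h$ has *capacity*

$$\kappa_h=40\ \text{ in case (a)},\qquad\kappa_h=40\min\{2^{\lfloor h/2\rfloor},H\}\ \text{ in case (b)},$$

and weight $\omega_h=2^h(40/\kappa_h)^2$. Thus $1\le\omega_h\le2^h$ and $\omega_h\kappa_h^2=1600\cdot2^h$. Set $w_d=2^H$.

The procedure Fill$(v)$ has three stages:

1. Execute Fill$(u)$ for the children $u$ of $v$, in increasing order.
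2. Raise coordinate $v$ from zero to its capacity by unit steps.
3. Lower the children of $v$ to zero by unit steps, one child at a time, in decreasing order.

The walk consists of Fill$(d-1)$ followed by the step $+e_d$. So (L1) holds. The net effect of Fill$(v)$ is to bring coordinate $v$ to its capacity. For $1\le v<d$, the points with top $v$ are exactly those produced by stages 2 and 3 of Fill$(v)$.

*Sizes.* During Fill$(v)$, each node in the subtree of $v$ is raised once and lowered at most once. If $v$ is on level $h$, the cost of Fill$(v)$ is therefore at most

$$2\sum_{t\le h}\beta^{h-t}\kappa_t\omega_t=3200\sum_{t\le h}\frac{\beta^{h-t}2^t}{\kappa_t}\le400\cdot2^h. \tag{17}$$

In case (b) we used $\sum_{t<H}1/\kappa_t\le(4+1)/40$. In particular, $c_N\le201R$.

Similarly, $N\le1+2\sum_{t<H}\beta^{H-1-t}\kappa_t$. Since $\sum_{t\ge0}2^{\lfloor t/2\rfloor-t}=3$, this gives the stated bounds on $N$.

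During stages 2 and 3 of Fill$(v)$, a nonzero coordinate is $v$, a child of $v$, or an earlier sibling of $v$ or of one of its ancestors. So each level has at most two nonzero coordinates, and

$$\|a_i\|_w^2\le2\sum_{h<H}1600\cdot2^h+R\le3201R.$$

This proves (L2). In case (b), the same count gives $A^2\le2H(40H)^2+1$. In case (a), at most two nodes of the whole tree are nonzero, so $A^2\le3201$.

*Condition (L3).* Suppose first that $v=\operatorname{top}(a_i)$ satisfies $1\le v<d$ and that $[a_i]_v$ equals the capacity of $v$. Let $h$ be the level of $v$, and let $\bar a=a_i-\kappa_he_v$. We claim that there is a convex combination $(\bar a,\bar b)$ of the pairs $(a_j,b_j)$ with

$$b_i-\bar b\ge300\cdot2^h. \tag{18}$$

If $v$ is a leaf, $\bar a$ is the point at which Fill$(v)$ starts. In that case let $j=j'$ be its index and $\theta=0$. Otherwise, the order used in stage 3 implies that

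$$\bar a=(1-\theta)a_j+\theta a_{j'},$$

where $\theta\in[0,1]$ and $a_j,a_{j'}$ are the points at which Fill$(u)$ starts and ends, for some child $u$ of $v$.

In both cases $\|a_{j'}-a_j\|_w^2\le800\cdot2^h$, so

$$(1-\theta)\|a_j\|_w^2+\theta\|a_{j'}\|_w^2\le\|\bar a\|_w^2+200\cdot2^h=\|a_i\|_w^2-1400\cdot2^h.$$

By (17), $c_j$ and $c_{j'}$ are at least $c_i-400\cdot2^h$. Hence $\bar b=(1-\theta)b_j+\theta b_{j'}$ satisfies (18).

In the remaining case, $v=\operatorname{top}(a_i)\ge2$ is still being raised, or $v=d$. With $t=[a_i]_v$, we have $a_i=a_{i-t}+te_v$ and

$$b_i-b_{i-t}=w_v(t^2/2-t)\ge-w_v/2.$$

The point $a_{i-t}$ is the one at which Fill$(v-1)$ ends. Let $h$ be the level of $v-1$. Then $w_v\le2^{h+1}$, because $v$ is a leaf, the parent of $v-1$, or $d$. Applying (18) to $a_{i-t}$ gives a convex combination with $b_i-\bar b\ge299\cdot2^h$ and $a_i-\bar a\in\operatorname{span}\{e_{v-1},e_v\}$. □

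## 5 Chains of labyrinths

We now link $P\ge1$ copies of a labyrinth while keeping only $N+1$ pieces. The last coordinate of each copy acts as a switch, which turns that copy off and the next one on.

Fix two $C^\infty$ functions on $\mathbb R$:

- $\gamma$ is nonincreasing, equals $1$ on $(-\infty,0]$, is positive on $(-\infty,1)$, and vanishes on $[1,\infty)$.
- $\Theta$ is nondecreasing, vanishes on $(-\infty,1/4]$, has derivative $1$ on $[1/2,2]$, is constant on $[3,\infty)$, and satisfies $\Theta\le3$.

Let $T=Pd$, and write $y\in\mathbb R^T$ as $(y^1,\dots,y^P)$ with $y^j\in\mathbb R^d$. Extend the weights periodically to $w_1,\dots,w_T$. Put $z_j=[y^j]_d/R$ and

$$\chi_j(z)=\gamma(2z_j-1)\,\gamma\Big(\sum_{h<j}\gamma(z_h-1)\Big).$$

If $\chi_j(z)>0$, then $z_j<1$ and $z_h>1$ for all $h<j$. So at most one $\chi_j$ is positive at any point. Wherever $\chi_j$ vanishes, all its derivatives vanish too.

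For each $t$, $\|D^t\chi_j\|$ is bounded independently of $j$ and $P$. To see this, let $\zeta=\sum_{h<j}\gamma(z_h-1)$. Only the region $\zeta<1$ matters. Since $\gamma\ge0$, we have $(\gamma')^2\le2\|\gamma''\|_\infty\gamma$, and hence $\|\nabla\zeta\|^2\le2\|\gamma''\|_\infty\zeta$. For $t\ge2$, the tensor $D^t\zeta$ is diagonal and has norm at most $\|\gamma^{(t)}\|_\infty$. The chain and product rules give the claim.

Let $C_1$ be such a bound for $\|\nabla\chi_j\|$. Set

$$B=3+3C_0C_1,\qquad S=4C_0AR,\qquad\psi(u)=S\psi_0(u/S).$$

For $i=0,\dots,N$, define

$$g_i(y)=-BR\sum_{j=1}^P\Theta(z_j)+\sum_{j=1}^P\chi_j(z)\,\psi(\ell_i(y^j)),\qquad\phi_i(y)=\frac12\sum_{\iota=1}^T\frac{[y]_\iota^2}{w_\iota}+g_i(y). \tag{19}$$

Lemma 5.1 bounds the derivatives and the range of these functions. Lemma 5.2 excludes critical points before the end of the chain. Lemma 5.3 shows that active derivatives involve at most one new coordinate.

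**Lemma 5.1.** *The functions $g_i$ and $\nabla g_i$ are bounded. For $t\ge2$, $\|D^tg_i\|\le C_tAR^{1-t}$, where $C_t$ depends only on $t$. Moreover, $\phi_0(0)=0$ and $\phi_i\ge-(3B+C_0)RP$.*

*Proof.* Boundedness and $\phi_0(0)=0$ are clear. For $t\ge2$, the derivative of order $t$ of the first term of $g_i$ is diagonal, with norm at most $B\|\Theta^{(t)}\|_\infty R^{1-t}$.

At any point, at most one term of the second sum has a nonzero value or derivative. As functions of $y$, its two factors have derivatives of order $k\ge0$ bounded by constant multiples of $R^{-k}$ and $S(A/S)^k\le SR^{-k}$, respectively. The product rule gives the bound on $D^tg_i$.

Finally, $\psi(u)\ge\min\{0,u\}$. By (13), the quadratic term of $\phi_i$ plus the second sum in $g_i$ is at least $-c_i\ge-C_0R$. The first term of $g_i$ is at least $-3BRP$. □

**Lemma 5.2.** *If $z_P<2$ and $\|\nabla\phi_i(y)\|\le1/4$, then $i<N$ and $\phi_{i+1}(y)\le\phi_i(y)-1/4$.*

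*Proof.* Put $\theta_j=\chi_j(z)\psi'(\ell_i(y^j))\in[0,1]$. The partial derivative of $\phi_i$ with respect to $[y^j]_\alpha$ is

$$[y^j]_\alpha/w_\alpha-\theta_j[a_i]_\alpha\qquad\text{if }\alpha<d, \tag{20}$$

$$z_j-B\Theta'(z_j)-\theta_j[a_i]_d+\frac1R\sum_h\frac{\partial\chi_h}{\partial z_j}(z)\,\psi(\ell_i(y^h))\qquad\text{if }\alpha=d. \tag{21}$$

All these numbers lie in $[-1/4,1/4]$. If $z_j\le1/2$, the sum in (21) vanishes, so (21) is at most $z_j$. Therefore $z_j\ge-1/4$ for every $j$.

Suppose that $\chi_h(z)>0$. Then $|z_h|\le1$. Together with (20), this gives $|[y^h]_\alpha|\le\frac54w_\alpha[a_i]_\alpha$ whenever the integer $[a_i]_\alpha$ is nonzero. By (L2),

$$|\ell_i(y^h)|\le|b_i|+\tfrac54\|a_i\|_w^2\le3C_0R. \tag{22}$$

Let $j$ be the first index with $z_j<2$. If $z_j>1/2$, then (22) shows that (21) is at most $2-B+3C_0C_1=-1$, which is impossible. So $z_j\le1/2$. Consequently $\chi_j(z)=1$ and, by (22), $\theta_j=1$.

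Now (21) is at most $1/2-[a_i]_d$. Hence $[a_i]_d=0$, and $i<N$ by (L1).

Let $a_{i+1}=a_i\pm e_\alpha$. If $\alpha<d$, then (14) and (20) give $\ell_{i+1}(y^j)-\ell_i(y^j)\le-w_\alpha/4$. If $\alpha=d$, this difference equals $-R(1/2+z_j)\le-R/4$. In both cases it is at most $-1/4$. Since $\psi$ is increasing and is the identity on $[-S,S]$, (22) yields

$$\phi_{i+1}(y)-\phi_i(y)=\psi(\ell_{i+1}(y^j))-\psi(\ell_i(y^j))\le-1/4.\qquad\square$$

**Lemma 5.3.** *Let $1\le t\le T$. Assume that $|[y]_\iota|<\delta$ for all $\iota\ge t$ and that $g_i(y)=\min_kg_k(y)$. Then every partial derivative of $g_i$, of any order, that involves a coordinate $\iota>t$ vanishes at $y$.*

*Proof.* Write $t=(j-1)d+\alpha$ with $1\le\alpha\le d$. For $h\ge j$ we have $|z_h|<1/4$. So, in a neighborhood of $y$:

- $\Theta(z_h)=0$ for $h\ge j$;
- $\chi_h=0$ for $h>j$;
- $\chi_1,\dots,\chi_j$ depend only on $y^1,\dots,y^{j-1}$.

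The only term of $g_i$ that can involve a coordinate $\iota>t$ is thus $\chi_j\psi(\ell_i(y^j))$. If $\chi_j(z)=0$, all its derivatives vanish at $y$.

If $\chi_j(z)>0$, the other $\chi_h$ vanish at $z$. Since $\psi$ is strictly increasing, $\ell_i(y^j)=\min_k\ell_k(y^j)$. Then (16) implies $\operatorname{top}(a_i)\le\alpha$, so $\ell_i(y^j)$ involves no coordinate $\iota>t$. □

## 6 Lower bounds

We hide each coordinate of the chain in its own high-dimensional block. Let $v_1,\dots,v_T$ be unit vectors in $\mathbb R^{\bar n}$. For $x=(x^1,\dots,x^T)\in(\mathbb R^{\bar n})^T$, define $[Vx]_\iota=\langle v_\iota,x^\iota\rangle$. The matrix $V$ has orthonormal rows. Given $\rho>0$, the pieces are

$$f_i(x)=\frac12\sum_{\iota=1}^T\frac{\|x^\iota\|^2}{w_\iota}+\gamma\Big(\frac{\|x\|^2}{\rho^2}-1\Big)\,g_i(Vx),\qquad i=0,\dots,N. \tag{23}$$

**Lemma 6.1.** *There is $\bar C\ge1$, depending only on $q$, with the following property. For every labyrinth and every $P$, one can choose $\rho$, independently of $\bar n$ and $V$, so that:*

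1. *$\|D^{q+1}f_i\|\le\bar CAR^{-q}$, $\|D^2f_i\|\le\bar C$, and $f_{min}(0)-\inf f_{min}\le\bar CRP$.*
2. *If $\|\nabla f_i(x)\|\le1/4$, then $\|x\|<\rho$. If in addition $|[Vx]_T|<\delta$, then $f_{min}(x)\le f_i(x)-1/4$.*

*Proof.* The derivative of order $t\ge1$ of the cutoff factor in (23) is $O(\rho^{-t})$, uniformly in the dimension. The functions $g_i$ and their derivatives are bounded. So, for large $\rho$, all terms in which the cutoff is differentiated are as small as we wish.

The quadratic term has Hessian of norm at most $1$. It does not contribute to $D^{q+1}f_i$, because $q\ge2$. The derivative bounds now follow from Lemma 5.1 and $A\le C_0R$. The bound on the gap follows from $f_0(0)=0$ and $f_i(x)\ge\min\{0,\phi_i(Vx)\}$.

The gradient of the quadratic term has norm at least $\|x\|/\max_\iota w_\iota$. The gradient of the other term is bounded uniformly for $\rho\ge1$. Thus, for large $\rho$, $\|\nabla f_i(x)\|>1/4$ whenever $\|x\|\ge\rho$.

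If $\|x\|<\rho$, then $V\nabla f_i(x)=\nabla\phi_i(Vx)$ and $f_k(x)-f_i(x)=\phi_k(Vx)-\phi_i(Vx)$ for all $k$. Lemma 5.2 completes the proof. □

The next lemma adapts the random embedding argument of [5, 12]. Some care is needed because the values of the inactive pieces also carry information about $V$.

**Lemma 6.2.** *Let $v_1,\dots,v_T$ be independent and uniformly distributed on the unit sphere, with $\bar n\ge T+8\rho^2T^2/\delta^2$. Apply any algorithm to (23). With probability at least $3/4$, each of its first $T$ evaluation points $x$ satisfies $\|x\|^2\ge2\rho^2$ or $|[Vx]_T|<\delta$.*

*Proof.* We may fix the random seed. Let $V_t$ be obtained from $V$ by replacing the rows with index greater than $t$ by zero.

Define an auxiliary reply to the $t$-th evaluation point $x$ as follows. It contains the true values $f_i(x)$. For the active indices, it contains the derivatives at $x'=x$ of the function $f_i(x')$ in which $g_i(Vx')$ has been replaced by $g_i(Vx+V_t(x'-x))$. This reply is a function of $x$, $Vx$ and $v_1,\dots,v_t$.

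The auxiliary reply equals the true one if

$$\|x\|^2\ge2\rho^2\qquad\text{or}\qquad|[Vx]_\iota|<\delta\ \text{ for all }\iota\ge t. \tag{24}$$

Indeed, if $\|x\|^2\ge2\rho^2$, the cutoff and all its derivatives vanish. Otherwise the cutoff is positive, so the active indices are those that minimize $g_i(Vx)$, and Lemma 5.3 applies.

Run the algorithm with auxiliary replies, extending it arbitrarily to replies on which it is undefined. Call its evaluation points $x_1,\dots,x_T$. Fix $\iota$ and condition on all the vectors except $v_\iota$. For $t\le\iota$, the point $x_t$ depends on $v_\iota$ only through the numbers $\langle v_\iota,x_k^\iota\rangle$ with $k<t$.

Apply the Gram–Schmidt process to $x_1^\iota,\dots,x_\iota^\iota$, inserting a new unit vector by a fixed rule whenever a linear dependence occurs. This gives orthonormal vectors $u_1,\dots,u_\iota$ with $x_t^\iota\in\operatorname{span}\{u_1,\dots,u_t\}$. Each $u_t$ is a function of the numbers $\langle v_\iota,u_k\rangle$ with $k<t$.

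By induction on $t$, conditionally on these numbers, the component of $v_\iota$ orthogonal to $u_1,\dots,u_{t-1}$ is uniform on a sphere of radius at most $1$ in their orthogonal complement. Hence $\mathbb E\langle v_\iota,u_t\rangle^2\le1/(\bar n-T)$. By Markov's inequality,

$$\mathbb P\Big(\sum_{t\le\iota}\langle v_\iota,u_t\rangle^2\ge\frac{\delta^2}{2\rho^2}\Big)\le\frac{2\rho^2T}{\delta^2(\bar n-T)}\le\frac1{4T}.$$

With probability at least $3/4$, this event occurs for no $\iota$. In that case, the Cauchy–Schwarz inequality shows that every $x_t$ satisfies (24). By induction on $t$, the auxiliary run then coincides with the true run. □

It remains to rescale.

**Proposition 6.1.** *Let $\bar c=(4\bar C)^{-2}$. Every labyrinth with $N<m$ gives the bound*

$$\mathcal N\ge d\,\big\lfloor\bar c\,\min\{KA^{-1/q},\ G/R\}\big\rfloor.$$

*Proof.* Put

$$\tau=4\bar C\max\Big\{\frac1R\Big(\frac{A\epsilon}L\Big)^{1/q},\ \frac\epsilon{L_1},\ \frac\eta\epsilon\Big\},\qquad P=\Big\lfloor\frac{\Delta}{4\bar C\epsilon\tau R}\Big\rfloor.$$

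Then $P$ is the integer part in the statement, and we may assume $P\ge1$. Consider the pieces $\hat f_i(x)=4\epsilon\tau f_i(x/\tau)$, with $\hat f_0$ repeated so that there are $m$ of them. By Lemma 6.1,

$$\|D^{q+1}\hat f_i\|\le\frac{4\epsilon\bar CA}{(\tau R)^q}\le L,\qquad\|D^2\hat f_i\|\le\frac{4\epsilon\bar C}\tau\le L_1,$$

and the initial gap is at most $4\epsilon\tau\bar CRP\le\Delta$. So A1 and A2 hold.

Suppose that $\tau x$ is weakly $(\epsilon,\eta)$-critical for this problem. Since $\eta<\epsilon\tau$, some $i$ satisfies $\|\nabla f_i(x)\|\le1/4$ and $f_i(x)<f_{min}(x)+1/4$. By Lemma 6.1, $\|x\|<\rho$ and $|[Vx]_T|\ge\delta$.

By Lemma 6.2, for random $V$, any algorithm reaches such a point within $T=dP$ evaluations with probability at most $1/4$. So its success probability is less than $1/2$ for some fixed $V$. □

The upper bounds of the main theorems were proved in Section 3. We now prove the lower bounds, with $C=8/\bar c$. We use the inequality $\lfloor u\rfloor\ge u/2$ for $u\ge1$.

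*Proof of Theorem 2.1.* Take the labyrinth of Lemma 4.1(a) with $H=\lfloor(m-2)/80\rfloor$. Then $N<m$, $d\ge m/160$, $A^{1/q}\le8$ and $G/R\ge K$. Proposition 6.1 gives

$$\mathcal N\ge\frac m{160}\Big\lfloor\frac{\bar cK}8\Big\rfloor\ge\frac{\bar c}{2560}\,mK.\qquad\square$$

*Proof of Theorem 2.2.* Let $X=\min\{m/122,\bar cG\}$, and let $H$ be the largest integer with $2^H\le\max\{1,X\}$. Take the labyrinth of Lemma 4.1(b). Then $N<m$, $d=R\ge X/2$ and $A^{1/q}\le8\Lambda$.

Since $G\ge K\ge8\Lambda/\bar c$, both $\bar cK/(8\Lambda)$ and $\bar cG/R$ are at least $1$. Proposition 6.1 gives

$$\mathcal N\ge\frac{\bar c}2\min\Big\{\frac{dK}{8\Lambda},\ G\Big\}\ge\frac{\bar c}2\min\Big\{\frac{mK}{1952\,\Lambda},\ \frac G2\Big\}.\qquad\square$$

## 7 Final remarks

Treating a LOVO problem as if it were smooth preserves the convergence properties proved in [2] and the worst-case bound of the gradient method. For methods of order $q\ge2$, in high dimension and at high accuracy, it multiplies the optimal number of evaluations by the number of pieces. Algorithm R loses no more than this factor, whereas the usual regularization with a fixed parameter can lose its whole advantage with two pieces.

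The following questions are not settled here.

- Is the factor $(\log_2m)^{3/(2q)}$ between the bounds of Theorem 2.2 removable?
- What happens in a fixed dimension, or with convex pieces? Our lower bounds use nonconvex pieces in a large dimension.
- How much is gained by differentiating nearly active pieces, as Algorithm U2 of [2] does? Such evaluations are outside our model.
- Can the global minimization of (8) be replaced by a local or inexact condition? We counted evaluations only.
- For the sum of the $p$ smallest of $r$ functions, what is the correct factor? Our lower bound gives $r-p+1$, while Algorithm R treats the problem as one with $\binom rp$ pieces.
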